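# Event-triggered Observability from Event Times Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the transmission times of a send-on-delta sensor determine the initial state of a discrete-time, single-output linear system when the transmitted values are unavailable. A noise-free system is called timing-observable if some state triggers a transmission and almost every such state is determined by these times up to sign. For every order $n\neq2$, this is shown to hold exactly when the system is observable, its eigenvalues are simple and of modulus one, no eigenvalue or quotient of two distinct eigenvalues is a root of unity, and two eigenvalues are multiplicatively independent. For $n=2$ it fails, except possibly for oscillators whose frequency lies in a null set. Under the criterion, event times locate almost every triggering state, up to sign, in an ellipsoid of arbitrarily small trace, provided the horizon is long enough and the noise small enough. Both requirements depend on the state.

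**Keywords:** Observability, event-triggered state estimation, send-on-delta, set-membership estimation.

## 1 Introduction

A send-on-delta sensor transmits when its measurement has moved by more than a threshold from the last transmitted value (Miskowicz, 2006). Its receiver therefore learns from two sources: the values that arrive, and the pattern of events and silences.

Zheng, Shi and Chen (2022) brought the second source into observability analysis. Their $\epsilon$-observability asks for an ellipsoid of trace at most $\epsilon$ that contains the initial state. Their criterion is the usual rank condition, with $\epsilon$ computed from $n$ consecutive instants. The model includes a bound $\Gamma_e$ on the error of a transmitted value, and the resulting $\epsilon$ diverges as $\Gamma_e\to\infty$. This suggests asking what remains observable in that limit, where only the event pattern is left. The limit also describes an eavesdropper facing encrypted packets.

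Related observation problems have been studied for some time. In continuous time, the switching instants of a binary sensor are exact samples at a known level, and enough of them determine the state (Wang, Xu and Yin, 2008; Wang et al., 2011). Time encoding of bandlimited signals also turns event times into linear equations (Lazar and Tóth, 2004). In discrete time, Delchamps (1989) and Koplon and Sontag (1993) treated controlled systems observed through a memoryless quantizer. More recently, timing has been analyzed as a channel for stabilization (Khojasteh, Franceschetti and Ranade, 2018) and as a side channel in the monitoring of finite Markov chains (Mason et al., 2025).

These results do not cover the present problem. A discrete-time event gives only an unsigned inequality. The reference level is unknown and is reset at every event, so the trigger has memory, and there is no input with which to probe the system. To our knowledge, no observability criterion is known in this setting. The contributions are as follows.

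1. For noise-free systems of order $n\ne2$, a necessary and sufficient condition is obtained for event times to determine almost every triggering state up to sign (Theorem 1). Its decisive requirement is the presence of two independent frequencies. No Diophantine condition is needed, and the threshold is arbitrary.
2. For observable undamped systems whose frequencies, together with $\pi$, are rationally independent, *every* state that excites two oscillators and whose output exceeds the threshold in magnitude is determined up to sign (Theorem 2). In contrast, a single oscillator of almost any frequency has an open set of triggering states that are not determined.
3. Under the criterion, $\epsilon$-observability up to sign holds for every $\epsilon>0$ and almost every triggering state, with a state-dependent finite horizon and positive noise bound (Theorem 3).

Two ingredients are borrowed. Recovering a multivariate trigonometric polynomial from a level set through irreducibility goes back to Curtis, Oppenheim and Lim (1985). The minimal-image argument in Lemma 3 is modelled on the degree of a finite-to-one code (Lind and Marcus, 1995), and it uses recurrence much as Volk (2017) does for piecewise translations. The main new step shows that the trigger's memory cannot conceal all the relevant level sets.

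Section 2 formulates the problem and Section 3 proves the criterion. Section 4 treats noise and finite horizons, Section 5 gives an exact example, and Section 6 concludes.

## 2 Problem Formulation

Consider
$$x_k=Ax_{k-1}+w_{k-1},\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R$, $w_k\in\mathcal E(0,Q)$ and $v_k\in\mathcal E(0,R)$. Here $\mathcal E(a,P)=\{x:(x-a)^{\rm T}P^{-1}(x-a)\le1\}$. Fix a threshold $\delta>0$, set $\gamma_0=1$, and for $t\geq1$ let
$$\gamma_t=\begin{cases}1,&|y_t-y_{\tau(t)}|>\delta,\\0,&\text{otherwise,}\end{cases}\qquad \tau(t)=\max\{s<t:\gamma_s=1\}.\tag{2}$$
The observer knows $A,C,\delta$ and sees only the *record* $(\gamma_t)$.

The comparison of $y_t$ with $y_s$ is called a *test* of *lag* $t-s$. It *fires* if $|y_t-y_s|>\delta$, and it is a *tie* if equality holds. Noise is absent until Section 4, and $\gamma(x)$ denotes the record of the initial state $x$. Clearly $\gamma(-x)=\gamma(x)$.

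**Definition 1.** A state $x$ is *active* if $\gamma_t(x)=1$ for some $t\ge1$. It is *determined* if $\gamma(x')=\gamma(x)$ implies $x'=\pm x$. The pair $(A,C)$ is *timing-observable* if active states exist and Lebesgue-almost every active state is determined.

The active states form an open set. By scaling, timing observability does not depend on $\delta$. Two problems are considered:

1. Which pairs $(A,C)$ are timing-observable?
2. Does this property give $\epsilon$-observability, up to sign, from a finite noisy record?

## 3 Timing Observability Criterion

The criterion consists of four conditions.

- **(C1)** $(A,C)$ is observable.
- **(C2)** The eigenvalues of $A$ are simple and have modulus one.
- **(C3)** No eigenvalue, and no quotient of two distinct eigenvalues, is a root of unity.
- **(C4)** There are eigenvalues $\lambda,\mu$ with $\lambda^i\mu^j\ne1$ for all $(i,j)\in\mathbb Z^2\setminus\{0\}$.

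Conditions (C2) and (C3) force $n$ to be even, and (C4) then forces $n\geq 4$. We say that $A$ has *independent frequencies* if its eigenvalues are $e^{\pm i\omega_1},\dots,e^{\pm i\omega_d}$, with $n=2d$ and $\omega_1,\dots,\omega_d,\pi$ rationally independent. For $d\ge2$ this implies (C2)–(C4).

### 3.1 Phases and Level Sets

Assume (C1)–(C3). The closure $G$ of $\{A^k:k\in\mathbb Z\}$ is a compact abelian Lie group, whose elements are called *phases*. Its identity component $G^\circ$ is a torus. The dimension $d\geq1$ of $G$ is the rank of the multiplicative group generated by the eigenvalues, so (C4) says that $d\ge2$. Put $f_x(g)=Cgx$, so that $y_k=f_x(A^k)$. Two facts are used repeatedly.

**(G1)** For each nonempty open $U\subset G$ there is $N$ such that, for every $g$, any $N$ consecutive terms of $(A^kg)_{k\in\mathbb Z}$ meet $U$. This is the uniform recurrence of a minimal rotation.

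**(G2)** Let $\chi_j(g)$ be the eigenvalue of $g$ on the $j$th eigenvector of $A$. Since $G/G^\circ$ is finite, (C3) makes $\chi_1,\dots,\chi_n$ distinct and nontrivial on $G^\circ$. On a component $g_0G^\circ$ we have $f_z(g_0h)=\sum_jc_j\chi_j(h)$. By (C1), $z\mapsto(c_j)$ is a linear bijection onto the conjugate-symmetric vectors. Hence $f_z$ has mean zero on each component, and it vanishes on an open set only if $z=0$.

The real algebraic set $H(z)=\{g\in G:Cgz=\delta\}$ thus has dimension at most $d-1$. Call $z$ *rigid* if
$$\dim\big(H(z)\cap H(z')\big)\le d-2\quad\text{for all }z'\ne z.$$
If $z$ is rigid, then so is $A^sz$ for each integer $s$.

**Lemma 1.** *Under (C1)–(C4), almost every $z$ is rigid. If the frequencies are independent, every $z$ with nonzero components in at least two oscillators is rigid.*

*Proof.* Fix a component of $G$. Regard $P=\sum c_j\chi_j-\delta$ as a Laurent polynomial on the complexification $(\mathbb C^*)^d$ of $G^\circ$, and define $P'$ in the same way from $z'$.

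Bertini's theorem states that the preimage of a general affine hyperplane, under a morphism from a smooth irreducible complex variety with image of dimension at least two, is reduced and irreducible (Jouanolou, 1983, Theorem 6.3). Apply it to $(\chi_1,\dots,\chi_n)$, whose image has dimension $d\geq 2$. Then $P$ is irreducible for $(c,\delta)$ outside a proper algebraic cone. Conjugate-symmetric $c$ and real $\delta$ form a real form of $\mathbb C^{n+1}$. So for almost every $z$, the polynomial $P$ is irreducible and all $c_j$ are nonzero.

Suppose that $P$ and $P'$ vanish on a common subset of $G^\circ$ of real dimension $d-1$. As $G^\circ$ is a real form of $(\mathbb C^*)^d$, their common complex zero set has dimension at least $d-1$. Hence $P'=PP_1$ for a Laurent polynomial $P_1$. Newton polytopes add under multiplication, and that of $P'$ lies in that of $P$, so $P_1$ is constant. The constant terms give $P_1=1$, and therefore $z'=z$.

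With independent frequencies, $G$ is connected and
$$P=\sum_{j=1}^d(c_ju_j+\bar c_ju_j^{-1})-\delta,$$
where we may assume $c_1c_2\neq0$. Write $u_1P=c_1u_1^2+hu_1+\bar c_1$. If this factors, its two roots are Laurent polynomials in $u_2,\dots,u_d$ with constant product. They are then multiples of a monomial and its inverse, so their sum is either constant or has no constant term. But $h$ is nonconstant and has constant term $-\delta$. Thus $P$ is irreducible.

The Newton polytope of $P$ contains $\pm(1,0,\dots,0)$, while that of $P'$ lies in the unit $\ell_1$ ball. This again forces $P_1$ to be constant. ∎

**Lemma 2.** *Under (C1)–(C3), almost every active state has infinitely many events, with bounded gaps. So does every state with $\max f_x-\min f_x>2\delta$.*

*Proof.* Let $M_+=\max f_x$, $M_-=\min f_x$ and $\mathcal I=[M_+-\delta,M_-+\delta]$. If $f_x(g)\notin\mathcal I$, then by (G1) some test from phase $g$ fires, and the waiting time is bounded near $g$. When $\mathcal I$ is empty, compactness gives the second assertion.

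Let $x$ be active. Then $M_+-M_->\delta$, so $M_\pm\notin\mathcal I$. If $s<t$ are consecutive events, $y_s$ is a limit point of the later outputs. Hence another event follows $t$.

Suppose the gaps are unbounded. Choose consecutive events $s_i<t_i$ such that the wait after $t_i$ tends to infinity, $A^{s_i}\to g'$ and $A^{t_i}\to g$. Then $f_x(g)\in\mathcal I$ and $|f_x(g')-f_x(g)|\ge\delta$. This forces equality and $f_x(g')\in\{M_+,M_-\}$. Consequently $t_i-s_i$ is bounded, and for some $m\ge1$,
$$|C(A^m-I)g'x|=\delta.\tag{3}$$

The convex function $x\mapsto\max_gCgx$ is differentiable almost everywhere, and $Cg$ determines $g$ by (C1). So for almost every $x$, the function $f_x$ has a unique maximizer and a unique minimizer. These depend only on the ray through $x$. On each such ray, (3) holds at only countably many points. ∎

### 3.2 Two Independent Frequencies

A set $E=\{0=t_0<t_1<\cdots\}$ is *compatible* with $x$ if the outputs of $x$ satisfy
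$$|y_{t_{i+1}}-y_{t_i}|\ge\delta,\qquad |y_t-y_{t_i}|\le\delta\quad(t_i<t<t_{i+1}).$$
Ties may thus be resolved either way.

**Lemma 3.** *Assume (C1)–(C4). Let $E$ be infinite, with gaps at most $L$, and compatible with both $x$ and $x'$. If the vectors $\pm(A^m-I)x$, $1\le m\le L$, are rigid, then $x'=\pm x$.*

*Proof.* For $z\in\{x,x'\}$ and integers $s,t$ with $0<t-s\le L$, put
$$D^z_{s,t}(g)=|C(A^t-A^s)gz|.$$
Define a directed graph $\mathcal G(g)$ on $\mathbb Z$. It has the edge $s\to t$ when, for both values of $z$, we have $D^z_{s,t}(g)\ge\delta$ and $D^z_{s,u}(g)\le\delta$ for $s<u<t$. Multiplying $g$ by $A$ shifts the graph by one step, and $E$ is an infinite path in $\mathcal G(I)$.

Call $g$ *clean* on a set of integers if no $D^z_{s,t}(g)$ with $s$ in that set equals $\delta$. Each such $s$ then has at most one outgoing edge. For a finite set, the clean phases are open and dense, and the edges leaving the set are locally constant in $g$. Call $g$ *generic* if it is clean on $\mathbb Z$. Generic phases are dense.

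*Step 1: the paths that persist.* Let $a\le b$, and let $g$ be clean on $[a,b)$. Define a partial map
$$\Phi_{a,b}:[a,a+L)\to[b,b+L)$$
by following edges to the first vertex $\ge b$. It is undefined if the path ends earlier. These maps satisfy $\Phi_{a,c}=\Phi_{b,c}\circ\Phi_{a,b}$.

Let $r$ be the least size of $\operatorname{Im}\Phi_{a,b}$ over all such $a,b,g$. After a shift, it is attained by $\Phi_{0,b_0}$ for all $g$ in an open set $U$ of phases clean on $[0,b_0)$. Some $k\geq0$ has $A^k\in U$, and the path $E$ crosses $[k,k+b_0)$. Hence $r\ge1$.

By (G1) there is $N$ such that, for every $g$, each interval of length $N$ contains some $[k,k+b_0]$ with $A^kg\in U$. Therefore $|\operatorname{Im}\Phi_{a,b}|=r$ whenever $b-a\ge N$ and $g$ is clean on $[a,b)$.

For generic $g$, put $V_b(g)=\operatorname{Im}\Phi_{b-N,b}$. If $c\ge b$, then
$$\Phi_{b,c}(V_b)=\operatorname{Im}\Phi_{b-N,c}\subset V_c,$$
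and both sets have $r$ elements. So $\Phi_{b,c}$ maps $V_b$ bijectively onto $V_c$. In particular, paths issuing from $V_b$ never end.

Call $s$ *persistent* if $s\in V_s$. For any $b\le s$, this holds exactly when $s$ lies on a path issuing from $V_b$.

*Step 2: a property that changes.* Since $r\geq1$, after a shift some generic $g_1$ has a persistent vertex $0$, with an edge $0\to m$. For generic $g$, let $\mathcal P(g)$ be the statement that $0$ is persistent and $0\to m$ is an edge of $\mathcal G(g)$.

By (G2), $D^x_{0,m}$ has a zero on the component $G_1$ containing $g_1$. Near that zero, $\mathcal P$ is false. Thus $\mathcal P$ takes both truth values on $G_1$.

*Step 3: it can change only at a common tie.* By (G1), there is $N'$ such that every phase is clean on $[b-N,b)$ for some $b\in[-N',0]$. Let
$$S=\bigcup_{-N'\le s\le0,\ 0<t-s\le L}\{g:D^x_{s,t}(g)=D^{x'}_{s,t}(g)=\delta\}.$$
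Take $g^*\notin S$ and a corresponding $b$. Choose a neighbourhood $W$ of $g^*$ on which:

- the edges leaving $[b-N,b)$ are constant;
- for each $(s,t)$ with $b\le s\le0$, at least one of $D^x_{s,t}-\delta$ and $D^{x'}_{s,t}-\delta$ has constant nonzero sign.

Generic $g,g'\in W$ have the same set $V_b$. Follow a path from $V_b$ in both graphs. Suppose that a common vertex $s\le0$ has successor $t$ for $g$ and successor $t'>t$ for $g'$. Then
$$D^z_{s,t}(g)>\delta>D^z_{s,t}(g')\quad\text{for both }z=x\text{ and }z=x',$$
contrary to the choice of $W$. The paths therefore agree on all edges leaving vertices $\leq 0$, so $\mathcal P(g)=\mathcal P(g')$. Hence $\mathcal P$ extends to a locally constant function on $G_1\setminus S$.

Suppose finally that $x'\ne\pm x$. Each $A^t-A^s$ is invertible by (C3), so rigidity gives $\dim S\le d-2$. A closed semialgebraic subset of codimension at least two does not disconnect a connected manifold. Thus $\mathcal P$ is constant on $G_1\setminus S$, contradicting Step 2. ∎

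**Remark 1.** The $r$ persistent paths are different regimes of the trigger's memory for the same signal. The proof does not need $r=1$, so the trigger is not required to forget its initialization.

### 3.3 Spectral Obstructions

**Lemma 4.** *A timing-observable pair satisfies (C1)–(C3).*

*Proof.* Each violation will give a set of positive measure of active, undetermined states.

*(a) Invisible directions.* Adding an unobservable vector, or a vector fixed by $A$, changes no test. Hence (C1) holds and $1$ is not an eigenvalue. In particular, $C\eta\ne0$ for every eigenvector $\eta$.

*(b) Fast growth.* Put $\ell_t=C(A^t-A^{t-1})$. By the triangle inequality,
$$\gamma_t=0\ \Longrightarrow\ |\ell_tx|\le2\delta.\tag{4}$$
Within a fixed ball, this has measure $O(1/\|\ell_t\|)$.

Suppose $A$ has an eigenvalue outside the unit circle, or a Jordan block of size at least three on it. Evaluating $\ell_t$ on the Jordan chain gives $\|\ell_t\|\ge ct^2$ for large $t$. By Borel–Cantelli, almost every state has only finitely many silent instants. There are countably many such records, so almost no state is determined.

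*(c) Linear growth.* Suppose that (b) does not apply, but there is a block of size two on the unit circle. On the spectral subspace of the unit circle, write $A=A_s(I+\mathsf N)$ with commuting factors, $A_s$ semisimple and $\mathsf N^2=0$. Extend $\mathsf N\neq0$ by zero on the stable subspace. Then $z_t=CA^t\mathsf Nx$ is bounded and
$$y_t=tz_t+O(1).$$
If all such blocks have eigenvalue $-1$, then $|\ell_tx|\to\infty$ whenever $C\mathsf Nx\ne0$, and we conclude as in (b).

Otherwise there is a chain $A\eta'=\lambda\eta'+\eta$, $A\eta=\lambda\eta$, with $|\lambda|=1$ and $\lambda$ nonreal. For $m=1,2$,
$$C(A^t-A^{t-m})\eta'=t\lambda^{t-1}(1-\lambda^{-m})C\eta+O(1).$$
These two rows therefore have norm at least $ct$. Moreover, $(\ell_t,\ell_{t+1})$ has determinant of order $t^2$ on the plane spanned by $\operatorname{Re}\eta'$ and $\operatorname{Im}\eta'$. Within a fixed ball, each of the following sets thus has measure $O(t^{-2})$:

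- the states that are silent at both $t$ and $t+1$;
- the states with $\big||y_t-y_{t-m}|-\delta\big|<1/t$ for $m=1$ or $m=2$.

So almost every $x$ has no ties, and its tests eventually have lag $m\le2$ and margin $\mu_t:=\big||y_t-y_{t-m}|-\delta\big|\ge1/t$. For these tests,
$$|z_t-z_{t-m}|\le\frac{|y_t-y_{t-m}|+O(1)}{t}=O(\mu_t).$$
Hence $x+\theta\mathsf Nx$ has the record of $x$ for all small $\theta$. Since $\mathsf Nx\neq0$ almost everywhere, almost no state is determined.

*(d) Decaying or periodic modes.* We may now assume that $A$ is power bounded. Suppose an eigenvalue lies inside the circle or is a root of unity. A nonzero state in the corresponding real mode has a nonconstant output that is convergent or periodic. The closure of $\{|y_t-y_s|\}$ is then countable. Scale the state so that it is active and $\delta$ lies outside this closure. All nearby states have the same record.

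The eigenvalues are therefore semisimple and of modulus one. They are simple by (C1), because there is one output.

*(e) Resonant pairs.* Suppose $\lambda$ and $\lambda\zeta$ are eigenvalues, where $\zeta$ is a root of unity of order $l\ge2$. By (d), $\lambda\zeta\ne\bar\lambda$. There are states $x$ and $v\neq0$ with respective outputs
$$a\operatorname{Re}\big(\lambda^k(1+\zeta^k)\big),\qquad \operatorname{Re}\big(\lambda^k(1-\zeta^k)\big).$$
Choose $a$ with $2a(1+\cos(\pi/l))<\delta<4a$. Every state near $x$ is active, and its tests can fire only between two multiples of $l$. The output of $v$ vanishes at those instants, so adding a small multiple of $v$ preserves the record. ∎

### 3.4 One Fundamental Frequency

Assume (C1)–(C3) and $d=1$. Level sets are now finite, and each point of one imposes a single linear equation on the state. The aim is to find regimes in which the trigger consults fewer than $n$ such points.

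**Lemma 5.** *Fix a state $x^*$ and a nonempty compact $J\subset G$. Suppose that for each $g\in J$ there is a first lag $m(g)$ with $|C(A^{m(g)}-I)gx^*|>\delta$. Call $(m,g)$ a cut if $g\in J$, $m<m(g)$ and $|C(A^m-I)gx^*|=\delta$. Assume that:*

1. *$A^mg\in\operatorname{int}J$ whenever $g\in J$ and either $m=m(g)$ or $(m,g)$ is a cut;*
2. *there are fewer than $n$ cuts, counting $(m,g)$ and $(m,-g)$ as one;*
3. *at each cut, $g\mapsto C(A^m-I)gx^*$ has nonzero derivative.*

*Then there is a nonempty open set of active, undetermined states.*

*Proof.* For $x$ near $x^*$, each cut continues to a locally unique tie $(m_i,g_i(x))$. Around any point of $J$ there is an arc on which the other tests, up to the first that fires, keep their outcomes. On that arc, the outcome of a cut test depends only on the position of the phase relative to $g_i(x)$.

Cover $J$ by finitely many such arcs, small enough that the next event phase stays in $J$. For fixed $g_0\in J$, the record of $g_0x$ then has infinitely many events and depends only on the points $g_i(x)$.

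By assumption 2, some $v\ne0$ satisfies $C(A^{m_i}-I)g_i(x)v=0$ for all $i$. For small $\theta$, the state $x+\theta v$ has the same points $g_i$. Hence $g_0(x+\theta v)$ and $g_0x$ have the same record. ∎

**Lemma 6.** *Assume (C1)–(C3) and $d=1$. The pair is not timing-observable in either of these cases:*

1. *$n\ge4$;*
2. *$n=2$, the eigenvalues are $e^{\pm i\omega}$ with $0<\omega<\pi$, and the continued fraction of $\omega/\pi$ contains infinitely many pairs of consecutive partial quotients that are both at least $3$.*

*Proof.* Write $G^\circ=\{e^{\xi B}:\xi\in\mathbb R\}$, with least period $2\pi$. The matrix $B$ is invertible by (G2). The set
$$\Lambda=\{(k,\beta)\in\mathbb Z\times\mathbb R:A^k=e^{\beta B}\}$$
is a planar lattice on which $\beta$ is injective.

For such a lattice, continued fractions give vectors $b_j=(T_j,\beta_j)$ satisfying $b_{j+1}=a_{j+1}b_j+b_{j-1}$. Consecutive vectors form bases, $T_j$ increases to infinity, and the $\beta_j$ alternate in sign and tend to zero. The ratios $\alpha_{j+1}=|\beta_{j-1}/\beta_j|$ satisfy $\alpha_j=a_j+1/\alpha_{j+1}$. Replacing $B$ by $-B$ reverses the signs of all $\beta$, and we do this when convenient.

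*Step 1: operation near the extrema.* Suppose $f_x$ has a unique maximizer $g_+$ and a unique minimizer $g_-$, both nondegenerate. The functions
$$u_\pm(\xi)=|f_x(g_\pm e^{\xi B})-f_x(g_\pm)|$$
are strictly convex on some interval $|\xi|\le\xi_0$. Since $\delta$ may be chosen freely, take $\delta=f_x(g_+)-f_x(g_-)-\sigma$ with $\sigma>0$ small. Define the cosets
$$\Lambda_+=\{(k,\beta):A^kg_+=g_-e^{\beta B}\},\qquad\Lambda_-=-\Lambda_+.$$
From phase $g_\pm e^{\xi B}$ with $|\xi|\le\xi_0$, a test of lag $k$ can fire or tie only if $(k,\beta)\in\Lambda_\pm$ for some $\beta$ with $|\xi+\beta|\le\xi_0$. It fires exactly when
$$F_\pm(\xi,\beta):=u_\pm(\xi)+u_\mp(\xi+\beta)<\sigma,$$
and it ties when equality holds. After an event, the coordinate at the opposite extremum is $\xi+\beta$.

We will arrange that $\Lambda$ has a basis $(T,4p)$, $(T',-2p-2q)$ with $T,T',p,q>0$, and that $(k_\pm,2p)\in\Lambda_\pm$ with $0<k_\pm<T$. Define the two *jumps*
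$$\mathbf v_1=(k_\pm,2p),\qquad \mathbf v_2=(k_\pm+T',-2q).$$
Every other $(k,\beta)\in\Lambda_\pm$ with $0<k\le k_\pm+T'$ satisfies
$$|\beta|\ge4p+2q,\qquad\text{or}\qquad k>k_\pm\ \text{ and }\ \beta\ge6p.\tag{5}$$
To see this, write it as $\mathbf v_1+i(T,4p)+j(T',-2p-2q)$. The restriction on $k$ forces $i\ge1$ if $j=0$, $i\le-1$ if $j\ge1$, and $i\ge0$ if $j\le-1$. Each case gives (5).

*Step 2: the case $-I\in G$.* By (G2), choose $x$ with $f_x(g)=\operatorname{Tr}g$. Then $g_\pm=\pm I$, and $u_+=u_-=u$ is even. Also $\Lambda_+=\Lambda_-$, and $\Lambda'=\Lambda\cup\Lambda_+$ is a lattice containing $\Lambda$ with index two. The coordinate $\beta$ is injective on $\Lambda'$. Call the elements of $\Lambda_+$ *odd*.

Take the vectors $b_j$ for $\Lambda'$. Of two consecutive ones, at least one is odd. If $b_j$ is odd, then so is one of $b_{j+1}$ and $b_{j+1}-b_j$. Ordering the resulting pair by lag gives a basis of $\Lambda'$ consisting of odd vectors
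$$\mathbf v_1=(k_1,2p),\quad\mathbf v_2=(k_2,-2q),\qquad0<k_1<k_2,$$
with $p,q>0$ arbitrarily small and $p\ne q$. Then $2\mathbf v_1$ and $\mathbf v_2-\mathbf v_1$ form the basis required in Step 1.

If $b_j$ is odd and $a_{j+1}\ge3$, we can obtain $q>p$. Take $\mathbf v_1=b_j$, and let $\mathbf v_2$ be the odd one of $b_{j+1}-b_j$ and $b_{j+1}-2b_j$. For $n=2$, we have $-I\in G$ and $\Lambda'=\{(k,k\omega-l\pi):k,l\in\mathbb Z\}$. So this choice is available under hypothesis 2.

Let $\sigma$ be slightly larger than $\sigma_0=u(p+q)+u(p-q)$. By evenness and convexity, $\mathbf v_1$ and $\mathbf v_2$ fire on the respective intervals
$$(-p-q-\theta_1,\ q-p+\theta_1),\qquad(q-p-\theta_2,\ p+q+\theta_2).$$
Here $\theta_1,\theta_2>0$ tend to zero as $\sigma\downarrow\sigma_0$, and $\partial F/\partial\xi\neq0$ at the endpoints. Put $c=q-p+\theta_1$.

The vectors in (5) do not interfere. Those of the first kind have $F\ge2u(2p+q)>\sigma$. Those of the second kind are reached only when $\xi\ge c$, where $F(\xi,\beta)>F(\xi,2p)\ge\sigma$.

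Next compare
$$\sigma=u(p+q+\theta_1)+u(q-p+\theta_1)$$
with
$$F(p+q+\theta_1,-2q)=u(p+q+\theta_1)+u(q-p-\theta_1).$$
This shows that $\theta_1<\theta_2$ if $q>p$, and $\theta_2<\theta_1$ if $q<p$. Choose $\theta'\in(\theta_1,\theta_2)$ in the first case and $\theta'=2\theta_1$ in the second. Set
$$J=\{\pm e^{\xi B}:-p-q\le\xi\le p+q+\theta'\}.$$
Within $J$, the jump $\mathbf v_1$ is taken for $\xi<c$, and $\mathbf v_2$ is taken for $c\le\xi<p+q+\theta_2$. Both land in $\operatorname{int}J$, including at their tie points. If $q>p$, this covers $J$ and there is one cut.

If $q<p$, there is a second cut at $p+q+\theta_2$, and a small remaining interval near $p+q$. At $\xi=p+q$, the inequality $F\le\sigma_0$ means $-2p\le\beta\le-2q$. The endpoint values of $\beta$ belong only to $-\mathbf v_1$ and $\mathbf v_2$. By (G1), there is an odd vector $\mathbf v_3$ of least positive lag with $-2p<\beta<-2q$.

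For $\sigma$ close enough to $\sigma_0$, the vector $\mathbf v_3$ fires throughout the remaining interval, and no earlier test other than $\mathbf v_2$ fires or ties there. It lands near a point of $(q-p,p-q)$, hence in $\operatorname{int}J$. So there are two cuts.

Lemma 5 now applies for $n\ge4$, and also for $n=2$ when $q>p$.

*Step 3: the case $-I\notin G$.* Here $n\ge4$. A state with $f_x=\operatorname{Re}\chi_1$ has finitely many extrema, all with the same nonzero absolute second derivative. Perturb it so that the maximizer and minimizer are unique, as in Lemma 2, and rescale. We obtain an open set of states for which $g_\pm(x)$ are smooth and
$$\xi^2\le u_\pm(\xi)\le1.05\,\xi^2\qquad(|\xi|\le\xi_0).\tag{6}$$

The map $x\mapsto g_-g_+^{-1}$ has nonzero differential. Indeed, differentiating $CBg_\pm x=0$ shows that a zero differential would make the rows $CBg_+$ and $CBg_-$ proportional. By (C1) and the invertibility of $B$, the phase $g_-$ would be a real multiple of $g_+$. Compactness would give $g_-=-g_+$, which is excluded.

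The map is therefore open. By (G1), fix a state at which $g_-g_+^{-1}=A^{k_+}$ for some $k_+\ge1$. For every small $p$, a nearby state then has $(k_+,2p)\in\Lambda_+$.

Take the vectors $b_j$ for $\Lambda$. Infinitely many $j$ have $\alpha_{j+1}\ge3/2$, because $\alpha_j<3/2$ implies $\alpha_{j+1}>2$. For such a large $j$, choose $i\ge0$ with $\alpha_{j+1}-i\in[3/2,5/2)$, and put
$$(T,4p)=b_j,\qquad(T',-2p-2q)=b_{j-1}+ib_j.$$
Then $2\le q/p<4$. With the nearby state just described and $k_-=T-k_+>0$, the arrangement of Step 1 holds.

Measure $\xi$ in units of $p$ and $u_\pm$ in units of $p^2$. Thus $p=1$ and $2\le q<4$. Choose
$$\sigma=q^2+(q+2)^2,\qquad J=\{g_\pm e^{\xi B}:-q-\tfrac14\le\xi\le q+\tfrac94\}.$$
Substitution in (6) gives
$$F_\pm(\xi,2)<\sigma\ \text{ at }\xi=-q-\tfrac14,\ q-\tfrac14,\qquad F_\pm(q,2)\ge\sigma,$$
$$F_\pm(\xi,-2q)<\sigma\ \text{ at }\xi=q-\tfrac14,\ q+\tfrac94.$$
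By convexity, $\mathbf v_1$ has exactly one tie $c_\pm\in(q-\frac14,q]$ on each arc of $J$, with nonzero derivative. It fires to the left of $c_\pm$, and $\mathbf v_2$ fires on the rest of the arc.

Vectors of the first kind in (5) have $F_\pm\ge2(q+2)^2>\sigma$. Those of the second kind are excluded as in Step 2. All landing coordinates lie in $(-q-\frac14,q+2]$. There are two cuts, and Lemma 5 applies. ∎

### 3.5 The Criterion

**Theorem 1.** *For $n\ne2$, the pair $(A,C)$ is timing-observable if and only if (C1)–(C4) hold. For $n=2$, it is not timing-observable, except possibly when its eigenvalues are $e^{\pm i\omega}$, with $\omega/\pi\in(0,1)$ irrational and having only finitely many pairs of consecutive partial quotients both at least $3$. These frequencies form a null set.*

*Proof.* Assume (C1)–(C4). Every nonzero state has a nonconstant output, so active states exist. The matrices $A^m-I$ are invertible. By Lemmas 1 and 2, almost every active $x$ has bounded gaps and has $\pm(A^m-I)x$ rigid for all $m\geq1$. If $\gamma(x')=\gamma(x)$, the common event set is compatible with both states. Lemma 3 gives $x'=\pm x$.

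Conversely, timing observability implies (C1)–(C3) by Lemma 4, so $n$ is even. For $n\ge4$, Lemma 6 excludes $d=1$, which gives (C4). For $n=2$ we have $d=1$, and Lemma 6 leaves only the stated frequencies. They form a null set because almost every continued fraction contains each finite block infinitely often, by ergodicity of the Gauss map. ∎

With independent frequencies, the exceptional states can be removed explicitly above the threshold.

**Theorem 2.** *Let $(A,C)$ be observable with $d\ge2$ independent frequencies. Every state that has nonzero components in at least two oscillators and satisfies $\sup_k|CA^kx|>\delta$ is determined.*

*Proof.* Here $-I\in G$, so $\max f_x-\min f_x>2\delta$ and Lemma 2 bounds the gaps. Each vector $\pm(A^m-I)x$ excites the same oscillators as $x$, and is rigid by Lemma 1. Apply Lemma 3. ∎

**Remark 2.** For a determined state, the sign of one nonzero transmitted value resolves the remaining ambiguity. The rest of the packet contents is redundant for noise-free, infinite-horizon observability.

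## 4 Event-triggered Set-membership Observer

### 4.1 Information Set

Return to the noisy system (1). Let $\mathcal X_K$ be the set of initial states that can produce the observed $\gamma_0,\dots,\gamma_K$ under some admissible noise sequence. It contains $\pm x_0$.

Once a sign is assigned to each event increment, (2) imposes linear inequalities on $(x_0,w,v)$. Hence $\mathcal X_K$ is a finite union of convex sets, and a point $\hat x_0\in\mathcal X_K$ can be sought by convex feasibility problems. No claim of computational efficiency is made.

### 4.2 Convergence Analysis

**Theorem 3.** *Assume (C1)–(C4). For almost every $x_0$ that is active for the noise-free system, and every $\epsilon>0$, there are $K$ and $\nu>0$ with the following property. If $\operatorname{Tr}Q+R\le\nu$, then for every admissible noise realization and every $\hat x_0\in\mathcal X_K$,*
$$\mathcal X_K\subset\mathcal E(\hat x_0,\hat P_0)\cup\mathcal E(-\hat x_0,\hat P_0),\qquad\hat P_0=\frac{\epsilon}{n}I.$$

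*Proof.* Take $x_0$ as in the sufficiency proof of Theorem 1, and also without ties. This excludes only countably many further hyperplanes. It suffices to show that every point of $\mathcal X_K$ lies within $\varrho=\frac12\sqrt{\epsilon/n}$ of $x_0$ or $-x_0$.

If no $K,\nu$ work, there are horizons $K_i\to\infty$, noise bounds tending to zero, and consistent states $x^{(i)}$ farther than $\varrho$ from both points. Since $x_0$ has no ties, each fixed initial segment of the observed record eventually equals that of $\gamma(x_0)$.

If a subsequence of $x^{(i)}$ converges, its limit is compatible with the event set of $\gamma(x_0)$. By Lemma 3 the limit is $\pm x_0$, a contradiction.

Otherwise $\|x^{(i)}\|\to\infty$, and a subsequence of $x^{(i)}/\|x^{(i)}\|$ converges to a unit vector $z$. Inequality (4), applied to the noisy outputs, gives $\ell_tz=0$ at every silent instant $t$ of $\gamma(x_0)$.

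These silent instants have bounded gaps. Indeed, by (G1) and (G2), $|\ell_tx_0|<\delta$ occurs with bounded gaps, and in that case $t-1$ and $t$ cannot both be events. Finitely many translates of the closed set
$$\{g\in G:Cg(I-A^{-1})z=0\}$$
therefore contain all $A^k$, $k\geq0$, and so cover $G$. One of them has nonempty interior. By (G2), $(I-A^{-1})z=0$, contradicting (C3). ∎

**Remark 3.** The bound of Zheng et al. (2022) is uniform in the state, but it stays above a positive multiple of $\delta^2$ even as the noise vanishes. Theorem 3 gives up uniformity and the sign. In exchange, it reaches every $\epsilon$ at a fixed threshold, with no transmitted values.

## 5 Numerical Example

Let $\delta=1$, $C=[1\ \ 0]$ and
$$A=\frac15\begin{bmatrix}-4&-3\\3&-4\end{bmatrix},\qquad x(a)=\begin{bmatrix}a\\ \frac53-3a\end{bmatrix},\qquad\frac{13}{18}<a<1.$$
The amplitude $\|x(a)\|$ ranges from about $0.88$ to about $1.67$. Nevertheless, all these states have the same record.

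Put $\varphi=\arccos(4/5)$. Then $-A$ is a rotation by $-\varphi$, and $-A^2$ is a rotation by $\pi-2\varphi$. If the initial state is $x(a)$ rotated by $\psi$, direct calculation gives:

| | $\psi=-\varphi$ | $\psi=0$ | $\psi=\pi-2\varphi$ |
|---|---|---|---|
| $y_0-y_1$ | $2.6-3.6a\in(-1,0)$ | $1$ | $5.76a-3.16>1$ |
| $y_0-y_2$ | $2.16a-0.56>1$ | $3.6a-1.6>1$ | not needed |

Both differences are sinusoids in $\psi$. It follows that, up to the sign of the state, the trigger obeys the following rule on $(-\varphi,\pi-2\varphi]$:

- if $\psi>0$, wait one step and replace $\psi$ by $\psi-\varphi$;
- if $\psi\le0$, wait two steps and replace $\psi$ by $\psi+\pi-2\varphi$.

The rule does not involve $a$. The common record begins $1,0,1,1,1,1,0,1$, and the communication rate is $1-\varphi/\pi\approx0.795$.

Now append an observable oscillator with eigenvalues $(5\pm12i)/13$. Unique factorization in $\mathbb Z[i]$ shows that the two frequencies are independent. For $5/6\le a<1$ we have $\|x(a)\|>1$. By Theorem 2, any nonzero state of the second oscillator, however small, makes the record determine all four state coordinates up to a common sign.

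## 6 Conclusion

The event times of a send-on-delta trigger have an observability criterion of their own. For $n\ne2$, they determine almost every active state up to sign exactly when (C1)–(C4) hold. With two independent frequencies, the trigger's memory cannot avoid a whole hypersurface of ties, and that hypersurface identifies the state. With one fundamental frequency, it can settle into a regime that consults only one or two phases.

The order-two case remains undecided for the null set of frequencies in Theorem 1. Theorem 3 also gives no rates for $K$ and $\nu$. These two points, and the extension to vector outputs, are left open.
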